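# A Short Derivation of the Power Law Regimes of a Lowest-Priority Task, with Diversity and Procrastination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task that is attended to only when nothing else is pending can wait for a very long time. Saichev and Sornette approximated this waiting time by a first-passage time of a Wiener process and found several power law regimes. We give a short rigorous derivation of them. In the diffusive limit of a queue with independent finite-variance steps, under a Lindeberg condition, the law of the waiting time follows from one symmetry identity and the ordinary central limit theorem. No diffusion equation, reflection, change of measure or invariance principle is needed. In the limiting model, this law gives the $1/t^{1/2}$ tail, the bifurcation in the time deficit $\beta$, and the exponent $1+\nu/2$ when the density of $\beta$ behaves as $|\beta|^\nu$ at the origin. Procrastination reduces to a larger initial backlog, and at $\beta=0$ its two power laws follow without Laplace inversion. Under moment assumptions, the same identity also gives the exponents $1/2$ and $1+\nu/2$ at fixed backlog, for queues that are not overloaded.

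## I. Introduction

The delays with which people answer letters and e-mails, or install software updates, are spread over many orders of magnitude and are often well fitted by power laws [1–3]. Priority queues offer a natural explanation, since an unimportant task is overtaken again and again by newer ones. Grinstein and Linsker related this mechanism to biased diffusion and obtained a probability density function (pdf) with exponent $3/2$ [4].

Saichev and Sornette [5] followed a single task of lowest priority and asked what could change this exponent. They replaced the queue heuristically by a Wiener process and solved a diffusion equation with an absorbing boundary. They then averaged over a population, and treated procrastination by Laplace transforms.

The standard rigorous form of their first step has two parts. An invariance principle [6] carries the queue to the Wiener process. The first-passage law is then found by reflection and a change of measure, or from Kendall's identity [7]. Short proofs of that identity were given by Borovkov and Burq, using martingales [8], and by Chaumont and Małecki, using a continuous-time ballot theorem [9].

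Here a single calculation replaces both parts. We start from Dyson's proof of Kac's formula for the mean maximum of a random walk [10], in a conditional form that goes back to Dwass [11]. Our observation is that, summed over the steps, this identity is a Riemann sum in the level on one side and a Riemann sum in time on the other. The closest argument we know is that of Ref. [9], which also exchanges level and time, but for processes that cannot jump over the level. We work directly with the queue, whose steps have both signs.

The results of Ref. [5] are not stated there as a theorem. We take the main theorem to consist of the following three statements, which are proved in sections II, III and IV respectively. Here $\rho$ is the normalized time, $\beta$ is the normalized time deficit, and $\sim$ means that the ratio tends to one.

**(i) Bifurcation.** In the Wiener model, the waiting time has the pdf
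$$
\kappa(\rho)=\frac{1}{\sqrt{\pi}\,\rho^{3/2}}\exp\left(-\frac{(1+\beta\rho)^2}{\rho}\right).\tag{1}
$$
It is infinite with probability $Q_\infty=\max(0,1-e^{-4\beta})$. The survival distribution exceeds $Q_\infty$ by an amount $\sim 2/\sqrt{\pi\rho}$ for $1\ll\rho\ll\beta^{-2}$, with an exponential cutoff at later times. The waiting time of the queue converges to this law in the diffusive limit defined in subsection II A.

**(ii) Diversity.** In the Wiener model, let the pdf of $\beta$ behave as a multiple of $|\beta|^\nu$, $\nu>-1$, on one or both sides of the origin. Then the averaged pdf of the waiting time decays as $\rho^{-1-\alpha}$, and the averaged survival distribution approaches its limit as $\rho^{-\alpha}$, with $\alpha=1+\nu/2$.

**(iii) Procrastination.** In the Wiener model with $\beta=0$ and exponential free intervals, let each free interval be wasted independently with probability $z$. As $z\to1$, the rescaled pdf tends to a Mittag-Leffler pdf, which crosses over from $1/t^{1-\alpha}$ to $1/t^{1+\alpha}$ with $\alpha=1/2$. The same limit holds in distribution, for any $0<\alpha<1$, when the times between the starts of free intervals are i.i.d. with a pdf $\sim a/t^{1+\alpha}$.

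The simplifications lie in (i) and in the Wiener case of (iii). The averaging in (ii) and the extension of (iii) to general $\alpha$ follow Ref. [5], with the estimates supplied. Section V is a complement that the theorem does not require: it derives the exponents of (i) and (ii) at fixed backlog. Section VI concludes.

## II. Model and solution

### A. Formulation in terms of the maximum of a random walk

Competing tasks arrive at times $0=T_1\le T_2\le\cdots$, with gaps $\tau_k=T_{k+1}-T_k$, and the $k$-th task takes a time $\eta_k$. The sequences $\{\tau_k\}$ and $\{\eta_k\}$ are independent and each is i.i.d., with positive means and with $0<\sigma^2=\sigma_\tau^2+\sigma_\eta^2<\infty$. A backlog of work $\eta_0>0$ is present at time $0$. The target task is performed at the first time $\mathcal T$ at which no other work remains, and we write $Q(t)=\Pr\{\mathcal T>t\}$.

Measure the spare time in units of the backlog:
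$$
X_k=\frac{\tau_k-\eta_k}{\eta_0},\qquad S_k=X_1+\dots+X_k,\qquad M_k=\max(0,S_1,\dots,S_k),
$$
with $S_0=M_0=0$. The inequality $S_k\ge1$ says that $\eta_0+\dots+\eta_k\le T_{k+1}$. If $N$ is the first index at which it holds, then $T_N<\mathcal T\le T_{N+1}$. Hence, for every $n$,
$$
\Pr\{M_n<1\}-\Pr\{T_{n+1}\le t\}\ \le\ Q(t)\ \le\ \Pr\{M_n<1\}+\Pr\{T_{n+1}>t\}.\tag{2}
$$

We introduce
$$
h=\frac{2\sigma^2}{\eta_0^2},\qquad \beta=\frac{\eta_0(\langle\eta\rangle-\langle\tau\rangle)}{2\sigma^2},\qquad \rho=\frac{ht}{\langle\tau\rangle},
$$
so that $X_k$ has mean $-\beta h$ and variance $h/2$. These are the variables $\beta$ and $\rho$ of Ref. [5], where $\sigma_\eta$ in Eq. (25) should read $\sigma$.

The *diffusive limit* refers to any sequence of queues with $h\to0$ at fixed $\beta$ and $\rho$, along which $X_1^2/h$ is uniformly integrable and $\sigma_\tau/\langle\tau\rangle$ is bounded. The last two conditions hold, for instance, for exponential gaps and service times. Uniform integrability is Lindeberg's condition, and it has two consequences. First, $\max_{k\le\rho/h}|X_k|\to0$ in probability, by the union bound. Second, by the central limit theorem, the law of $S_k$ converges, when $kh\to u>0$, to the law with density
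$$
g(x,u)=\frac{1}{\sqrt{\pi u}}\exp\left(-\frac{(x+\beta u)^2}{u}\right).
$$

In the *Wiener model*, the normalized waiting time is $\mathcal T_1$. Here $\mathcal T_x$ denotes the first time at which a Wiener process started at $0$, with drift $-\beta$ and variance $1/2$ per unit time, reaches $x>0$.

### B. An exact identity for the increments of the maximum

Let $M'=\max(0,X_2,X_2+X_3,\dots,X_2+\dots+X_k)$. If $S_k>0$, then $M_k=X_1+M'$. Moving the first step to the end shows that $(M',S_k)$ has the same law as $(M_{k-1},S_k)$. Therefore, on the event $S_k>0$,
$$
\mathrm E[M_k-M_{k-1}\mid S_k]=\mathrm E[X_1\mid S_k]=S_k/k .
$$
The maximum increases at step $k$ only if $M_k=S_k>0$. Writing $s^\pm=\max(\pm s,0)$, we obtain for every bounded measurable $\varphi$
$$
\mathrm E\big[(M_k-M_{k-1})\,\varphi(M_k)\big]=\frac1k\,\mathrm E\big[S_k^+\varphi(S_k)\big].\tag{3}
$$

### C. Derivation of the pdf of the waiting time

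Take $\varphi$ continuous, with compact support in an interval $(0,R)$. Sum (3) up to $n=\lfloor\rho/h\rfloor$:
$$
\mathrm E\sum_{k=1}^n\varphi(M_k)(M_k-M_{k-1})=h\sum_{k=1}^n\frac{\mathrm E[S_k\varphi(S_k)]}{kh}.\tag{4}
$$

The sum on the left is a Riemann sum for $\int_0^{M_n}\varphi(x)\,dx$. Its mesh is at most $\max_k|X_k|$, which tends to zero in probability. Both the sum and the integral are bounded by $R\max|\varphi|$, so their expectations differ by $o(1)$.

The terms on the right are uniformly bounded, because $|s\varphi(s)|\le Cs^2$ and $\mathrm ES_k^2=kh/2+(\beta kh)^2$. They tend to $u^{-1}\int x\varphi(x)g(x,u)\,dx$ when $kh\to u$. By bounded convergence, (4) becomes
$$
\int_0^\infty\varphi(x)\Pr\{M_n\ge x\}\,dx\ \longrightarrow\ \int_0^\infty\varphi(x)\left(\int_0^\rho\frac xu\,g(x,u)\,du\right)dx .
$$
The probability is monotone in $x$, and the inner integral is continuous in $x>0$. Concentrating $\varphi$ just to the left and just to the right of $x$ therefore gives
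$$
\Pr\{M_n\ge x\}\to\int_0^\rho\kappa_x(u)\,du,\qquad \kappa_x(u)=\frac xu\,g(x,u).\tag{5}
$$

This solves both models. For the queue, use (2) with $n=\lfloor(1\pm\varepsilon)\rho/h\rfloor$, taking the plus sign in the lower bound. The terms containing $T_{n+1}$ vanish by Chebyshev's inequality. Letting $\varepsilon\to0$, we find
$$
Q(t)\to\mathcal Q(\rho)\equiv1-\int_0^\rho\kappa_1(u)\,du,
$$
and $\kappa_1$ is the pdf (1). For the Wiener process, apply (5) to its values at the multiples of $h$. Their maximum tends to that of the continuous path, so $\mathcal T_x$ has the pdf $\kappa_x$.

### D. Derivation of the survival distribution and of the bifurcation

Put $\xi_\pm=(1\pm\beta\rho)/\sqrt\rho$. Then
$$
\mathcal Q(\rho)=\tfrac12\left(1+\operatorname{erf}\xi_+-e^{-4\beta}\operatorname{erfc}\xi_-\right).\tag{6}
$$
Indeed, the right side tends to $1$ as $\rho\to0$. Since $\xi_+^2=\xi_-^2+4\beta$, its derivative is $\pi^{-1/2}e^{-\xi_+^2}(\xi_++\xi_-)'=-\kappa(\rho)$.

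Letting $\rho\to\infty$ in (6) gives $Q_\infty=1-e^{-4\beta}$ for $\beta>0$, and $Q_\infty=0$ otherwise. Integrating (1) from $\rho$ to infinity,
$$
\mathcal Q(\rho)-Q_\infty=\frac{e^{-2\beta}}{\sqrt{\pi\rho}}\int_1^\infty v^{-3/2}\,e^{-1/(\rho v)}\,e^{-\beta^2\rho v}\,dv .
$$
As $\rho\to\infty$, the factor $e^{-1/(\rho v)}$ tends uniformly to one, and so
$$
\mathcal Q(\rho)-Q_\infty\sim
\begin{cases}
\dfrac{2}{\sqrt{\pi\rho}}, & \beta^2\rho\to0,\\[3mm]
\dfrac{e^{-2\beta-\beta^2\rho}}{\sqrt\pi\,\beta^2\rho^{3/2}}, & \beta^2\rho\to\infty .
\end{cases}\tag{7}
$$
This proves (i).

## III. Diversity of the time deficit and the resulting exponents

### A. Derivation of the exponent for regular and non-regular distributions

Let $\beta$ have a pdf $\psi$ such that $\psi(\beta)/|\beta|^\nu\to A_\pm$ as $\beta\to\pm0$, where $\nu>-1$ and $0<A_++A_-<\infty$. The average of (1) is
$$
\bar\kappa(\rho)=\frac{1}{\sqrt\pi\,\rho^{3/2}}\int e^{-(\beta\sqrt\rho+1/\sqrt\rho)^2}\psi(\beta)\,d\beta .
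$$
Choose $\varepsilon$ so that $\psi(\beta)\le C|\beta|^\nu$ for $|\beta|\le\varepsilon$. For large $\rho$, the range $|\beta|>\varepsilon$ contributes at most $e^{-\varepsilon^2\rho/4}$ to the integral. In the remaining range, put $b=\beta\sqrt\rho$ and take out the factor $\rho^{-(1+\nu)/2}$. For $\rho\ge1$, the integrand is then dominated by $C|b|^\nu e^{1-b^2/2}$, and it tends to $A_\pm|b|^\nu e^{-b^2}$. Consequently,
$$
\bar\kappa(\rho)\sim\frac{D}{\rho^{1+\alpha}},\qquad
\bar{\mathcal Q}(\rho)-\bar Q_\infty\sim\frac{D}{\alpha\rho^{\alpha}},\qquad
\alpha=1+\frac\nu2,\tag{8}
$$
where the second relation is the integral of the first, and
$$
D=\frac{A_++A_-}{2\sqrt\pi}\,\Gamma\!\left(\frac{1+\nu}{2}\right),\qquad
\bar Q_\infty=\int_0^\infty(1-e^{-4\beta})\psi(\beta)\,d\beta .
$$
This proves (ii). Every $\alpha>1/2$ occurs, and regular distributions ($\nu=0$) give $\alpha=1$.

### B. The Gaussian distribution

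Let $\beta$ be a centered Gaussian variable with variance $\beta_0^2$. The average of $g(\cdot,\rho)$ is a centered Gaussian density with variance $\rho/2+\beta_0^2\rho^2$. Since $\kappa(\rho)=g(1,\rho)/\rho$,
$$
\bar\kappa(\rho)=\frac{1}{\rho^{3/2}\sqrt{\pi(1+2\beta_0^2\rho)}}\exp\left(-\frac{1}{\rho(1+2\beta_0^2\rho)}\right).\tag{9}
$$
This is Eq. (48) of Ref. [5], up to normalization and a misprint in its exponential. For small $\beta_0$, it crosses over from $\rho^{-3/2}$ to $\rho^{-2}$ near $\rho=\beta_0^{-2}$. Completing the square gives the plateau $\bar Q_\infty=\frac12\big(1-e^{8\beta_0^2}\operatorname{erfc}(2\sqrt2\beta_0)\big)$.

## IV. Procrastination as an additional backlog

### A. Model and reduction to a single passage time

We use the procrastination model of Ref. [5], with $\beta=0$ and in normalized time. Each free interval is wasted with probability $z<1$, so the target task is performed in the $G$-th one, where $\Pr\{G=n\}=(1-z)z^{n-1}$. The waiting time is counted up to the start of that interval.

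A wasted interval lasts an exponential time of rate $\lambda$. It ends when a task of size $x_k>0$ arrives, which starts a busy period distributed as $\mathcal T_{x_k}$. The sizes are i.i.d. with finite mean $\bar x$. The number $G$, the free intervals, the sizes and the Wiener paths are independent.

A Wiener process starts afresh when it first reaches a level. Independent passage times to $x$ and to $x'$ therefore add up to a passage time to $x+x'$. Thus all the busy periods merge into one, with backlog
$$
B=1+x_2+\dots+x_G .
$$
If $I$ is the total duration of the wasted intervals, the pdf of the waiting time is exactly
$$
q(\rho,z)=\mathrm E\,\kappa_B(\rho-I),\qquad \kappa_x(u)=\frac{x\,e^{-x^2/u}}{\sqrt\pi\,u^{3/2}},\tag{10}
$$
with $\kappa_x(u)=0$ for $u\le0$.

### B. Derivation of the two power law regimes

Define $\chi=2\bar xz/(1-z)$, so that $\mathrm EB=1+\chi/2$. Since $ve^{-v^2}$ and $v^3e^{-v^2}$ are less than one, we have $\kappa_x(u)\le\min(1/u,1/x^2)$ for $u>0$. In particular $\kappa_B\le1$. Moreover, $I$ is at most a sum of $G$ free intervals, and that sum is exponential with rate $\lambda(1-z)$. The event $I>\rho/2$ therefore contributes at most $e^{-\lambda(1-z)\rho/2}$ to (10), which is exponentially small in both limits below.

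First let $\rho\to\infty$ at fixed $z$. On the event $I\le\rho/2$, the variable $\rho^{3/2}\kappa_B(\rho-I)$ is dominated by $2^{3/2}B$ and tends to $B/\sqrt\pi$. Hence
$$
q(\rho,z)\sim\frac{1+\chi/2}{\sqrt\pi\,\rho^{3/2}}.\tag{11}
$$

Next let $z\to1$ at fixed $y=\rho/\chi^2>0$. On the same event,
$$
\chi^2\kappa_B(\rho-I)=\kappa_{B/\chi}(y-I/\chi^2)\le2/y .
$$
Here $I/\chi^2\to0$ in probability, since $\mathrm EI=O(\chi)$. The law of $(1-z)G$ tends to the unit exponential law. By the law of large numbers, that of $B/\chi$ then tends to the exponential law of rate $2$. It follows that
$$
\chi^2q(\chi^2y,z)\to\mu(y)\equiv\frac{2}{\sqrt\pi\,y^{3/2}}\int_0^\infty x\,e^{-2x-x^2/y}\,dx .\tag{12}
$$
As $y\to\infty$, the integral tends to $1/4$. As $y\to0$, the substitution $x=v\sqrt y$ shows that it is asymptotic to $y/2$. We obtain
$$
\mu(y)\sim\frac1{\sqrt{\pi y}}\quad(y\to0),\qquad \mu(y)\sim\frac1{2\sqrt\pi\,y^{3/2}}\quad(y\to\infty).\tag{13}
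$$
Completing the square in (12) gives $\mu(y)=1/\sqrt{\pi y}-e^y\operatorname{erfc}\sqrt y$. This is the Mittag-Leffler pdf of index $1/2$, with survival distribution $e^y\operatorname{erfc}\sqrt y$.

### C. Extension to an arbitrary exponent

The model produces $\alpha=1/2$, but Ref. [5] also writes its formulas for any $0<\alpha<1$. For completeness, we cover this case by the standard argument for geometric sums [12].

Let $\mathcal T=\Delta_1+\dots+\Delta_G$, with finite positive terms independent of one another and of $G$. Let $\Delta_1$ have pdf $f_1$, and let the others have a common pdf $f(t)\sim at^{-1-\alpha}$. Rescaling the integral $\int(1-e^{-st})f(t)\,dt$ gives $1-\hat f(s)\sim a|\Gamma(-\alpha)|s^\alpha$ as $s\to0$.

The Laplace transform of $\mathcal T$ is $(1-z)\hat f_1/(1-z\hat f)$. With $\chi=a|\Gamma(-\alpha)|z/(1-z)$, that of $\mathcal T/\chi^{1/\alpha}$ therefore tends to $1/(1+s^\alpha)$ as $z\to1$. Cauchy's formula in the plane cut along the negative axis shows that this is the transform of
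$$
\mu_\alpha(y)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-vy}\,dv}{v^\alpha+v^{-\alpha}+2\cos\pi\alpha}.\tag{14}
$$
The denominator is at least $(1-|\cos\pi\alpha|)(v^\alpha+v^{-\alpha})$. Substituting $v=u/y$ and using dominated convergence, we get
$$
\mu_\alpha(y)\sim\frac{y^{\alpha-1}}{\Gamma(\alpha)}\quad(y\to0),\qquad
\mu_\alpha(y)\sim\frac{\alpha\,y^{-1-\alpha}}{\Gamma(1-\alpha)}\quad(y\to\infty).
$$
This completes the proof of (iii), and of the theorem.

## V. Complement: the exponents at fixed backlog

The diffusive limit requires a large backlog. We now fix the backlog $x>0$ and let only the time grow, without procrastination. Take $\langle\eta\rangle=\langle\tau\rangle=1$, and suppose that $\eta$ and $\tau$ have finite moments of some order $r\ge2$.

An individual with time deficit $-w$, $0\le w\le1$, spends a time $(1-w)\eta_k$ on the $k$-th task. In this section we set $X_k=\tau_k-(1-w)\eta_k$ and $P_n(x)=\Pr\{M_n<x\}$, so that (2) holds with the level $x$ in place of $1$. Choose $\varepsilon,p,w_0>0$ such that the events $X_1>\varepsilon$ and $X_1<-\varepsilon$ both have probability at least $p$ for all $w\le w_0$.

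The $n^{-1/2}$ law at $w=0$ is classical; see Ref. [13] for a recent account. Wachtel [14] obtained the crossover (18) below at level zero, from an invariance principle for conditioned walks. The idea of extracting survival probabilities from the mean maximum, and the comparison of levels in subsection V A, appear in Aurzada, Guillotin-Plantard and Pène [15].

### A. A sum rule and an upper bound

We have $M_{n+1}=X_1+M'+(X_1+M')^-$, where $M'$ is distributed as $M_n$ and is independent of $X_1$. Taking expectations and using (3) with $\varphi=1$ yields
$$
\int_0^\infty\Pr\{X_1<-x\}\,P_n(x)\,dx=c_n\equiv\frac{\mathrm ES_{n+1}^-}{n+1}.\tag{15}
$$

Let $w\le w_0$ and $j\varepsilon\ge x$. Forcing the first $j$ steps to be less than $-\varepsilon$ shows that $P_n(x')\ge P_{n+j}(x')\ge p^jP_n(x)$ for all $x'>0$. By (15), $P_n(x)\le c_n/(\varepsilon p^{j+1})$.

To bound $c_n$, put $Y=nw-S_n$ and note that $S_n^-=(Y-nw)^+\le\min\big(|Y|,|Y|^r(nw)^{1-r}\big)$. The Marcinkiewicz–Zygmund inequality states that $\mathrm E|Y|^r\le C_rn^{r/2}\,\mathrm E|X_1-w|^r$. Thus, for $w\le w_0$ and $n\ge1$,
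$$
c_n+P_n(x)\le C(x)\,n^{-1/2}\min\big(1,(w\sqrt n)^{1-r}\big).\tag{16}
$$

### B. Derivation of the dependence on the backlog

Call $k\ge0$ a record if $S_k=M_k$. Define
$$
u_k(x)=\Pr\{S_k=M_k<x\},\qquad \ell_j=\Pr\{S_1,\dots,S_j<0\},\qquad L_m=\ell_0+\dots+\ell_m,
$$
with $\ell_0=1$. The usual splitting at the last record gives $P_j(x)=\sum_{k\le j}u_k(x)\ell_{j-k}$, and therefore
$$
\frac1{L_m}\sum_{j\le m}P_j(x)=\sum_{k\le m}u_k(x)\frac{L_{m-k}}{L_m}.\tag{17}
$$
We let $m\to\infty$ and $w\to0$ together, using three facts.

First, $\ell_j$ is nonincreasing, so $1-k/(m+1)\le L_{m-k}/L_m\le1$.

Second, $u_k(x)$ tends to its value at $w=0$. Indeed, the steps decrease to their limits, so the indicators of $S_k\ge S_j$ ($j\le k$) and of $S_k<x$ converge.

Third, a path has at most $1+x/\varepsilon$ records below $x$ that are followed by a step larger than $\varepsilon$. It has none from time $i$ on unless $M_i<x$. Hence $p\sum_{k\ge i}u_k(x)\le(1+x/\varepsilon)P_i(x)$. By (16), this tends to zero as $i\to\infty$, uniformly in $w\le w_0$.

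The ratio (17) is therefore bounded by $(1+x/\varepsilon)/p$, and it tends to $U(x)=\sum_ku_k(x)|_{w=0}\ge1$. Now sum (15) over $n\le m$ and divide by $L_m$. The variance being finite, dominated convergence gives
$$
\frac1{L_m}\sum_{j\le m}c_j\to K\equiv\int_0^\infty\Pr\{\eta-\tau>x\}\,U(x)\,dx\in(0,\infty).
$$
Thus $\sum_{j\le m}P_j(x)\sim H(x)\sum_{j\le m}c_j$, where $H=U/K$.

### C. Derivation of the power law tails

Take $w=b/\sqrt n$ and $m=\lfloor sn\rfloor$, with $b\ge0$ and $s>0$ fixed. Let $Z$ be a standard Gaussian variable. The central limit theorem, with bounded second moments, gives $\sqrt n\,c_j\to\mathrm E(\sigma Z/\sqrt u-b)^+$ when $j/n\to u>0$. With (16) for domination,
$$
\frac1{\sqrt n}\sum_{j\le sn}P_j(x)\to H(x)\int_0^s\mathrm E\big(\sigma Z/\sqrt u-b\big)^+du .
$$
Since $P_j$ is nonincreasing in $j$, the value $P_n$ lies between its averages over $(1-\delta)n<j\le n$ and over $n<j\le(1+\delta)n$. Letting $\delta\to0$ after $n\to\infty$, we obtain
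$$
\sqrt n\,P_n(x)\to H(x)\,\mathrm E(\sigma Z-b)^+ .\tag{18}
$$

We return to real time through (2) with $n=\lfloor(1\pm\delta)t\rfloor$. The error terms are $O(t^{-r/2})$, by the Markov and Marcinkiewicz–Zygmund inequalities. For a balanced individual ($w=0$), finite variance thus suffices for
$$
Q(t)\sim\frac{\sigma H(x)}{\sqrt{2\pi t}}.\tag{19}
$$

Finally, let $w$ have a pdf $\sim Aw^\nu$ at the origin, with $A>0$ and $\nu>-1$, and suppose that $r>2+\nu$. Decrease $w_0$ so that this pdf is at most $2Aw^\nu$ on $(0,w_0]$. As $P_n$ is nonincreasing in $w$, the individuals with $w>w_0$ contribute $O(n^{-r/2})$, by (16). For the others, put $b=w\sqrt n$. The bound (16) allows us to integrate (18) against $b^\nu\,db$, and we find
$$
\bar Q(t)\sim\frac{A\,H(x)\,\mathrm E\big[(\sigma Z^+)^{2+\nu}\big]}{(1+\nu)(2+\nu)}\;\frac1{t^{1+\nu/2}}.\tag{20}
$$

## VI. Concluding remarks

If one wants only the first-passage law of the Wiener process, the textbook proof by reflection and a change of measure is about as short as section II. The gain from identity (3) is that the same few lines also prove that the queue converges to this law, with the one-dimensional central limit theorem as their only substantial input. Procrastination then amounts to averaging this law over a random backlog.

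Section V also shows how far the Wiener approximation can be trusted. Its exponents remain correct at fixed backlog under the stated moment conditions, but its amplitudes in general do not. In real time, the amplitude of the power law in (7) is proportional to the backlog, whereas $H(x)\ge1/K$ however small the backlog is.
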